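# Sharing the Cost of Sybil Resistance: $O(\log n\log N)$ Regret for Bounded Exponential Families under Full Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential forecasting from the reports of $N$ identities. An unknown set of $n$ are honest, and the rest belong to an attacker who sees all earlier reports. The only feedback is the outcome of each item. Standard horizon-independent bounds on regret, relative to a Bayesian who knows the honest set, charge about $\log(N/n)$ for each honest agent. We show that honest agents who report on common items can share this charge.

Consider an exponential family with bounded sufficient statistics and a conjugate prior, and suppose every honest agent reports on every item, in any order. We obtain regret $O(\log n\log N)$ for quadratic loss, and for log loss when the alphabet is finite. The constant depends on the family and the prior. Suppose instead that honest agents arrive uniformly at random, and that each item closes at a memoryless time after $L\ge1$ honest reports on average. Then, for $N\ge 2n$, the minimax log-loss regret is $\Theta((1+n/L)\log(N/n))$ whenever reports are informative and densities are positive.

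Our algorithms take exponential time. Two lower bounds, both valid for binary data, mark the limits of the saving. An attacker who sees honest reports in advance forces regret $n\log\lfloor N/n\rfloor$. Under the planted clique conjecture, no polynomial-time algorithm guarantees regret $n^{1-\varepsilon}$ over all symmetric Beta priors.

## 1 Introduction

Recommender systems, crowdsourcing platforms and prediction markets form forecasts from the reports of participants they cannot vet. When identities are cheap, an attacker may hold nearly all of them, and can make them look well informed by repeating what honest participants have said. A standard defence comes from markets: each identity receives a tiny budget and must earn its influence.

[Kutty and Sami, 2011] formalized this setting as a learning problem. There are $n$ honest agents, hidden among $N$ identities, who report samples from an exponential family. The learner is compared with a Bayesian who knows the honest set. They bound the regret independently of the number of items, assuming a variance condition and that the true parameter of each item is revealed. They leave open the case in which only the outcome is revealed.

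One bound for that case is immediate. A mixture over all possible honest sets has regret at most $\log\binom Nn\approx n\log(N/n)$. Market bounds have the same form, because each honest agent must grow a budget of about $n/N$ to order one. For a single rater, a logarithmic cost is unavoidable [Resnick and Sami, 2008]. It is natural to expect that $n$ honest agents must pay this cost $n$ times.

We show that they need not. An honest report has the same distribution as the outcome, and the attacker cannot see it in advance. A hypothesis about who is honest can therefore be tested on the reports of its own members, which gives $n$ tests per item. The cost of learning the honest set is still paid, but almost all of it is paid in predicting reports, where errors do not count.

There are two obstacles. The predictions are reliable only at honest reports, and the learner does not know which those are. Also, the last honest reporters on an item have no later reporters to check them. We overcome the first obstacle by randomly thinning the honest set. We overcome the second by showing that two very different sets of agents cannot both look honest and produce nearly the same forecasts.

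We obtain three upper bounds.

- For arbitrary participation, the learner can match a Bayesian who misses the last $d$ honest reports of each item, on average, at total cost $(2n/d)\log(eN/n)$ (Theorem 3).
- Under full participation in a bounded conjugate family, the learner can match the Bayesian who sees *all* honest reports at total cost $O(\log n\log N)$ (Theorem 7). This is our main result. It covers quadratic loss, and log loss on finite alphabets.
- Under memoryless arrivals, the cost is at most $\log(N/n)+\frac1L\log\binom Nn$ (Theorem 8).

The following table combines these with our lower bounds. It concerns binary data, log loss, $N\ge2n$, and the worst case over priors $\mathrm{Beta}(a,a)$ with $a\ge1$.

| Attacker sees | Learner | Full participation | Memoryless, $L=n$ |
|---|---|---|---|
| earlier reports | unrestricted | $\Omega(\log\frac Nn)$ and $O(\log n\log N)$ | $\Theta(\log\frac Nn)$ |
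| all honest reports in advance | unrestricted | $\Theta(n\log\frac Nn)$ | $\Theta(n\log\frac Nn)$ |
| earlier reports | polynomial time, assuming planted clique is hard | no $n^{1-\varepsilon}$ guarantee | no $n^{1-\varepsilon}$ guarantee |

Section 1.1 reviews related work and Section 2 sets out the model. Section 3 describes the two modules from which our algorithms are built. Section 4 treats full participation, Section 5 memoryless arrivals, and Section 6 lower bounds. Section 7 lists open questions. Proofs are in Appendix A, and notation is collected in Appendix B.

### 1.1 Related Work

Our model is the revealed data model of [Kutty and Sami, 2011], which builds on the influence limiter of [Resnick and Sami, 2007]. [Abernethy et al., 2014] bound the myopic damage done by budget-limited traders in exponential family markets. [Beygelzimer et al., 2012] compare a market of Kelly bettors with its best single trader, whereas our benchmark pools the data of all honest agents. The lower bound of [Resnick and Sami, 2008] concerns an individual rater, and does not imply that costs add across raters of the same items. For quadratic loss and full participation, exponentiated gradient [Kivinen and Warmuth, 1997] gives regret $O(\sqrt{M\log N})$ on $M$ items. That bound is free of $n$ but grows with $M$.

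We use the specialist algorithm of [Freund et al., 1997] as a subroutine. Specialists indexed by subsets appear in the multitask setting of [Koolen et al., 2012], where the predictions made for members of a subset are themselves the goal. Here they are a means of forecasting a separate outcome.

[Steinhardt et al., 2016] and [Charikar et al., 2017] use agreement among untrusted sources to shorten a list of candidates, and then choose from it with a little trusted data. Our two modules follow the same plan. Those papers approximate a target to a given accuracy, while we need bounded total regret over an unbounded horizon. [Christiano, 2014] and [Qiao, 2018] study collaboration among honest and adversarial users who each have their own task.

Our information-theoretic lower bounds use the usual relation between regret and mutual information [Merhav and Feder, 1998]. The computational gap derives from the gap for sparse principal components [Berthet and Rigollet, 2013]. The first two steps of our reduction are taken from [Ma and Wu, 2015] and [Brennan et al., 2018].

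## 2 Model

Items $k=1,\dots,M$ arrive one at a time. Item $k$ has a parameter $\theta_k$, drawn independently from a known prior. The distributions $P_\theta$ have positive densities with respect to a common measure, and all posteriors are assumed to exist. The learner sees a finite sequence of reports, issues a forecast $Q_k$, and then sees an outcome $X_k$. The parameter is never revealed.

**Agents and data** A report consists of an identity in $[N]$ and a datapoint. An unknown set $\mathcal H$ of $n$ identities is honest. Every honest datapoint on item $k$, and the outcome $X_k$, is a fresh independent draw from $P_{\theta_k}$. The model is *informative* if an honest datapoint and the outcome are not independent.

**Attack strategies** The attacker knows $\mathcal H$. It decides when the other identities report and what they report, as a randomized function of the history. The history contains all previous items and all earlier reports on the current item.

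**Definition 1** *In a **fixed-size schedule**, each identity reports at most once per item, and the number $n_k$ of honest reports on item $k$ is fixed in advance. The attacker may choose adaptively which honest agent reports next. **Full participation** means that $n_k=n$ for all $k$.*

*In the **memoryless schedule** with mean $L$, the following step is repeated on each item. First the attacker inserts finitely many reports. Then, with probability $1/(L+1)$, the item closes and the forecast is due. Otherwise a uniformly random honest agent reports. Agents may report more than once.*

The attacker learns about $\theta_k$ only through honest data. This gives the property on which our upper bounds rest.

- **(freshness)** Condition on $\mathcal H$, the history, and the identity of the next reporter. If that reporter is honest, her datapoint and $X_k$ have the same law. This law is the posterior predictive distribution given the honest data on the item so far.

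**Losses** We consider two losses. The *log loss* is $\ell(q,x)=-\log q(x)$, where the forecast $q$ is any density. The *quadratic loss* is $\ell(q,x)=\frac12\|q-\phi(x)\|^2$, where $q$ and the statistic $\phi$ lie in a closed convex set of Euclidean diameter at most 1. In both cases $e^{-\ell(q,x)}$ is concave in $q$.

Let $f(x_1,\dots,x_i)$ be the Bayes forecast from $i$ datapoints. It is the posterior predictive density for log loss, and the posterior mean of $\phi$ for quadratic loss. Let $\lambda_i$ be its expected loss on honest data, which we assume is finite. For $G\subseteq[N]$, let $f^G$ be the Bayes forecast from the reports made so far on the current item by members of $G$. Its value at the end of item $k$ is $f^G_k$.

**Definition 2** *The **regret** of an algorithm is*
$$\mathrm{Reg}=\sup_{M,\ \mathcal H,\ \text{attacks}}\ \sum_{k=1}^M E\left[\ell(Q_k,X_k)-\ell(f_k^{\mathcal H},X_k)\right].$$

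Every term of the sum is nonnegative. We assume $N\ge2$ and that the learner knows $n$. If $n$ is unknown, combining one copy of the algorithm for each value by Lemma 1 adds at most $\log(n(n+1))$. Logarithms are natural.

## 3 Reports as Labels

We first recall the specialist algorithm. There is a finite set of experts, with initial weights given by a probability distribution $w$. At each step some experts are awake, and each awake expert $e$ offers a forecast $g_e$. The algorithm predicts their weighted average $q$. On seeing the label $x$, it multiplies the weight of each awake expert by $\exp(\ell(q,x)-\ell(g_e,x))$.

**Lemma 1** ([Freund et al., 1997]) *Let $R_e$ be the sum of $\ell(q,x)-\ell(g_e,x)$ over the steps at which $e$ is awake. For every sequence and every distribution $\rho$ on the experts, $\sum_e\rho(e)R_e\le \mathrm{KL}(\rho\|w)$.*

### 3.1 Architecture

Our learner has two modules, each a copy of this algorithm.

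- The *vouching module* has one expert for each $n$-set $G$, and a positive prior $w$. When identity $j$ reports, the sets $G\ni j$ are awake, each offering the forecast $f^G$ it held before the report. The label is $j$'s datapoint. We write $q^j$ for the resulting prediction.
- The *anchoring module* has one expert for each set $J\subseteq[N]$, and a prior $v$. At the end of an item, expert $J$ offers the prediction $q^j$ made for the last member $j$ of $J$ to report on it. If no member reported, it offers $f(\emptyset)$. All experts are awake, the prediction is $Q_k$, and the label is $X_k$.

The first module has total excess loss at most $\log(1/w(\mathcal H))$ on honest reports, and this is spread over all of them. The second module needs to locate just one late honest report per item. A sparse random subset of $\mathcal H$ does this, and such a subset is much cheaper to learn than $\mathcal H$.

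### 3.2 Competing with a Lagged Benchmark

Fix a *lag* $d\ge1$. Let $D$ be geometric on $\{1,2,\dots\}$ with mean $d$. Let $\rho$ be the law of the random set that contains each member of $\mathcal H$ independently with probability $1/d$.

**Lemma 2** *For every fixed-size schedule and every attack,*
$$\sum_k E\,\ell(Q_k,X_k)\le\sum_k E\,\lambda_{(n_k-D)_+}+\frac1d\log\frac1{w(\mathcal H)}+\mathrm{KL}(\rho\|v).$$

The sum on the right is the loss of a Bayesian who knows $\mathcal H$ but misses the last $D$ honest reports of each item.

**Theorem 3** *Let $w$ be uniform, and let $v$ include each identity independently with probability $n/(dN)$. For every fixed-size schedule and every attack,*
$$\sum_k E\,\ell(Q_k,X_k)\le\sum_k E\,\lambda_{(n_k-D)_+}+\frac{2n}{d}\log\frac{eN}{n}.$$

Thus, under full participation, giving up a fraction $\varepsilon\ge 1/n$ of the honest data lowers the cost to $(2/\varepsilon)\log(eN/n)$. The loss from the omitted data still grows with $M$. We remove it next.

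## 4 Proving a Regret Bound under Full Participation

In this section we assume full participation and the following three properties.

- **(linear posterior)** The statistic $\phi$ takes values in a set of diameter at most 1. For some $r>0$ and $z$, the posterior mean of $\phi(X)$ given $i$ datapoints is $(rz+\sum_{l\le i}\phi(x_l))/(r+i)$.
- **(noise)** For some $\sigma^2\in(0,1]$, we have $E_\theta\|\phi-E_\theta\phi\|^2\ge\sigma^2$ with prior probability at least $0.9$.
- **(learning curve)** For some $c$, we have $\lambda_{i-1}-\lambda_i\le c/(r+i)^2$ for all $i\ge1$.

After rescaling, the first property holds for every exponential family with bounded sufficient statistics and a conjugate prior [Diaconis and Ylvisaker, 1979]. The second holds for some $\sigma$ unless $\phi$ is almost everywhere constant. The third holds with $c=1/2$ for quadratic loss. It holds with $c=b-1$ for log loss on $b$ symbols with a Dirichlet prior (see Appendix A.2).

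### 4.1 Phases

The algorithm runs in phases. Each phase starts with an estimate of $\mathcal H$ and ends with a better one. A better estimate makes both modules cheaper, which lets us halve the lag.

Assume $n\ge1500$. A phase is specified by an $n$-set $\hat H$, an integer lag $d$ with $2\le d\le n/(100\log n)$, and a number $K\ge d$ such that $E|\mathcal H\setminus\hat H|\le K$. Put
$$B=\frac{K\log N}{d},\qquad T=\left\lceil\frac{(r+n)^2B}{d}\right\rceil .$$

The phase lasts $T$ items, and restarts both modules with priors centred on $\hat H$. We take $w(G)\propto N^{-3|G\setminus\hat H|}$. The prior $v$ includes identities independently, with probability $1/d$ inside $\hat H$ and $1/(dN)$ outside.

**Lemma 4** *In such a phase, $E\log(1/w(\mathcal H))\le4dB$, and the expected regret is at most $(6+10c)B$.*

Whatever the loss of interest, the learner also runs a copy of both modules for quadratic loss. We write $\hat\mu_k$ for the forecasts of this copy.

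### 4.2 Improving the Estimate

We would like to choose a set whose forecasts are close to $\hat\mu_k$. This criterion alone fails, because a set of copiers can reproduce the honest forecast exactly. However, copiers must steer their forecast toward the honest one, so their reports are partly predictable. The following test detects this.

Let $\mu^G$ be the running posterior mean of $\phi$ computed from the reports of $G$, and let $\mu^G_k$ be its final value on item $k$. The $i$th report of $G$ on an item, with datapoint $x$, changes $\mu^G$ by $\gamma\iota$, where
$$\gamma=\frac1{r+i},\qquad \iota=\phi(x)-\mu^G,\qquad\|\iota\|\le1 .$$

Fix two $n$-sets $G$ and $G'$. Call a report *late* if each of the two sets has already made at least $d$ reports on the item. At a late report, let $\omega$ be $1$ plus $d$ times the sum of $\gamma^2$ over the late updates of $\mu^G$ and of $\mu^{G'}$ on this item, including those caused by the current report. Since $\sum_{i>d}i^{-2}\le1/d$, we have $1\le\omega\le3$. Let $\Delta=\mu^G-\mu^{G'}$ just before the report. Define
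$$U(G,G')=-\sum\left(2\omega\gamma\langle\Delta,\iota\rangle+d\gamma^2\|\Delta\|^2\right),$$
where the sum is over all late reports by members of $G$ in the phase, and $\gamma,\iota$ are those of $G$. A large value of $U(G,G')$ means that $G$ has been steering toward $G'$.

Let $S_k(G,G')$ be the sum of $\|\iota\|^2$, again computed for $G$, over the reports of $G\setminus G'$ on item $k$.

**Definition 3** *An $n$-set $G$ is **admissible** if both of the following hold.*

1. *All its members reported on every item of the phase.*
2. *For every $n$-set $G'$ with $\kappa=|G\setminus G'|\ge24d/\sigma^2$, we have $S_k(G,G')\ge\kappa\sigma^2/2$ on at least three quarters of the items.*

*The **score** of $G$ is $\mathrm{fit}(G)+\mathrm{pen}(G)+\mathrm{def}(G)$, where*
$$\mathrm{fit}(G)=\sum_k\|\hat\mu_k-\mu^G_k\|^2,\qquad \mathrm{pen}(G)=\frac5d\log\frac1{w(G)},$$
$$\mathrm{def}(G)=\max_{G'}\big(U(G,G')-\mathrm{pen}(G')\big)_+ .$$

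The next lemma is deterministic. It shows that any two admissible sets with low scores nearly coincide.

**Lemma 5 (separation lemma)** *If $G$ and $G'$ are admissible and $\kappa=|G\setminus G'|\ge24d/\sigma^2$, then*
$$\kappa\le\frac{48d}{\sigma^2B}\big(\mathrm{score}(G)+\mathrm{score}(G')\big).$$

The new estimate $\hat H'$ is an admissible set of least score, or $\hat H$ if no set is admissible. Freshness implies that $\mathcal H$ has a low score, which gives the following.

**Lemma 6** *Under every attack, $E|\mathcal H\setminus\hat H'|\le5000\,d/\sigma^2$.*

### 4.3 The Regret Bound

The first phase uses an arbitrary $\hat H$, the bound $K=n$, and the largest power of two $d\le n/(100\log n)$. A phase with lag $d$ is followed by one with lag $d/2$ and $K=5000d/\sigma^2$. After the phase with lag 2, the learner runs Lemma 1 on outcomes alone, with experts $f^G_k$ and the prior $w$ centred on the last estimate. If $n<1500$, it does this from the start with a uniform prior.

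**Theorem 7** *Assume full participation and the three properties above. There is an absolute constant $C$ such that this algorithm satisfies*
$$\mathrm{Reg}\le\frac{C(1+c)}{\sigma^2}\,\log(2n)\,\log N .$$

The bound does not otherwise depend on $r$ or on the dimension of $\phi$. For binary data with log loss and any prior $\mathrm{Beta}(a,a)$ with $a\ge1$, we may take $c=1$ and $\sigma^2=0.04$. We have made no attempt to optimize $C$.

## 5 Memoryless Arrivals

Under the memoryless schedule, the attacker cannot tell whether the next sample will be an honest report or the outcome. No lag is then needed, and none of the three properties of Section 4.

We run the vouching module with a uniform prior. When an item closes, we compute for every identity $j$ the prediction $q^j$ that would have been made had $j$ reported next. We combine these $N$ forecasts by Lemma 1, with a uniform prior and the outcome as label.

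**Theorem 8** *Under the memoryless schedule with mean $L>0$, this algorithm satisfies*
$$\mathrm{Reg}\le\log\frac Nn+\frac1L\log\binom Nn .$$
*For quadratic loss, the bound needs no statistical model. It holds when $f$ is any fixed forecasting rule, and the item distributions are arbitrary, unknown to the learner, and known to the attacker.*

## 6 Lower Bounds

All results in this section are for log loss. The first shows that Theorem 8 is tight for each individual model.

**Theorem 9** *Fix any informative model. Under full participation or the memoryless schedule, every algorithm has $\mathrm{Reg}\ge\log\lfloor N/n\rfloor$. Under the memoryless schedule, every algorithm also has*
$$\mathrm{Reg}\ge\frac1{L+1}\log\binom Nn .$$
*Hence, for $L\ge1$ and $N\ge2n$, the memoryless minimax regret is $\Theta((1+n/L)\log(N/n))$, with absolute constants.*

Some assumption on participation is necessary. Suppose the honest agents take turns, each being the only honest reporter for a long period. Applying the first bound to each period, with disjoint groups of identities, gives regret at least $n\log\lfloor N/n\rfloor$ in the limit.

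The order in which information arrives is also essential. Call an attacker *front-running* if it sees all honest reports on an item before placing its own. It has no further information about the parameter or the outcome.

**Theorem 10** *Fix any informative model on a finite alphabet, with full participation or the memoryless schedule. Against front-running attackers, every algorithm has $\mathrm{Reg}\ge n\log\lfloor N/n\rfloor$.*

The mixture bound $\log\binom Nn$ holds on every sequence, so Theorem 10 is tight up to a constant factor when $N\ge2n$.

Finally, we ask whether an efficient algorithm, such as a simulated market, can obtain the saving. The *planted clique conjecture* states the following for every $\delta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with vanishing error, the random graph $G(2V,1/2)$ from the same graph with a clique planted on $\lceil V^{1/2-\delta}\rceil$ random vertices.

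**Theorem 11** *Assume the planted clique conjecture and fix $\varepsilon\in(0,1)$. Consider binary data with prior $\mathrm{Beta}(a,a)$, under full participation or the memoryless schedule with $L=n$. Let a randomized algorithm receive $(N,n,a)$ and run in time polynomial in $N$ and the length of the history. It cannot have $\mathrm{Reg}\le n^{1-\varepsilon}$ for all large $n$, all $n\le N\le n^3$, and all integers $1\le a\le N$.*

On these same instances, Theorems 7 and 8 give regret $O(\log^2n)$ and $O(\log n)$ respectively.

## 7 Conclusion and Future Work

A separate logarithmic charge for each honest agent is not inherent in resisting false identities. In the settings of Theorems 7 and 8, honest agents check one another and share the charge. The saving disappears if the attacker can see honest reports early. Assuming planted clique is hard, efficient learners also lose almost all of it in the worst case.

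Three questions remain. First, our bounds under full participation, $\Omega(\log(N/n))$ and $O(\log n\log N)$, do not match. Second, Theorem 7 does not cover unbounded statistics. Third, the hard instances in Theorem 11 use increasingly concentrated priors, and we do not know the best polynomial-time regret for a fixed prior.

## A Proofs of theorems

We often take expectations of an excess loss $Y=\ell(q,x)-\ell(f^{\mathcal H},x)$ on a fresh sample $x$. For quadratic loss $Y$ is bounded, and for log loss $e^{-Y}$ has conditional mean at most 1. In both cases the negative part of $Y$ has conditional mean at most 1, so these expectations are well defined.

### A.1 Proofs for Section 3

**Proof of Lemma 1:** By concavity of $e^{-\ell(\cdot,x)}$, an update does not increase the total weight of the awake experts. Hence $\sum_ew(e)\exp(R_e)\le1$. By Jensen's inequality,
$$\sum_e\rho(e)\log\frac{w(e)\exp(R_e)}{\rho(e)}\le0,$$
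which is the claim. ■

**Proof of Lemma 2:** Put $p=1/d$. Let $x_{ki}$ be the $i$th honest datapoint on item $k$, and let $q_{ki}$ be the prediction made for it by the vouching module. By freshness and the optimality of the Bayes forecast,
$$E\,\ell(q_{ki},X_k)=E\,\ell(q_{ki},x_{ki})=\lambda_{i-1}+\epsilon_{ki}\quad\text{with }\epsilon_{ki}\ge0 .$$
The expert $\mathcal H$ is awake exactly at honest reports, and its expected loss on $x_{ki}$ is $\lambda_{i-1}$. So Lemma 1 gives $\sum_{k,i}\epsilon_{ki}\le\log(1/w(\mathcal H))$.

Now fix the whole history and draw $J\sim\rho$. The honest reporters on an item are distinct. Hence the last member of $J$ to report on item $k$ is the $i$th honest reporter with probability $p(1-p)^{n_k-i}$. Lemma 1 for the anchoring module gives
$$\sum_k\ell(Q_k,X_k)\le\mathrm{KL}(\rho\|v)+\sum_k\Big[\sum_{i=1}^{n_k}p(1-p)^{n_k-i}\ell(q_{ki},X_k)+(1-p)^{n_k}\ell(f(\emptyset),X_k)\Big].$$
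Take expectations. The terms in $\lambda$ add up to $\sum_kE\lambda_{(n_k-D)_+}$, and each $\epsilon_{ki}$ has coefficient at most $p$. ■

**Proof of Theorem 3:** We have $\log(1/w(\mathcal H))\le n\log(eN/n)$. Let $h$ be the binary entropy function and $p=1/d$. Since $y\log(1/y)\le h(y)\le y\log(e/y)$,
$$\mathrm{KL}(\rho\|v)=Nh(pn/N)-nh(p)\le pn\log(eN/n).$$
Substitute both bounds in Lemma 2. ■

### A.2 Proofs for Section 4

We first verify the stated values of $c$. For quadratic loss, $\lambda_{i-1}-\lambda_i=\frac12E\|\gamma\iota\|^2\le\frac12(r+i)^{-2}$.

For log loss with a Dirichlet prior, let $g$ be the forecast before the $i$th datapoint $x$. The new forecast is $g'=g+(\mathbf 1_x-g)/(r+i)$. Bounding KL divergence by $\chi^2$ divergence,
$$\lambda_{i-1}-\lambda_i=E\,\mathrm{KL}(g'\|g)\le\frac{E\sum_y(1-g(y))}{(r+i)^2}=\frac{b-1}{(r+i)^2}.$$

Within a phase we have $N\ge1500$ and $K\ge d$, so $B\ge\log N\ge5$.

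**Proof of Lemma 4:** Let $\kappa=|\mathcal H\setminus\hat H|$. At most $N^{2i}$ sets $G$ have $|G\setminus\hat H|=i$, so the normalizing constant of $w$ is at most 2. Thus $\log(1/w(\mathcal H))\le3\kappa\log N+1$, which has expectation at most $4K\log N=4dB$.

The divergence $\mathrm{KL}(\rho\|v)$ is a sum over identities. Members of $\mathcal H\cap\hat H$ contribute nothing. Each member of $\mathcal H\setminus\hat H$ contributes at most $(\log N)/d$, and each member of $\hat H\setminus\mathcal H$ at most $2/d$. Every other identity contributes at most $2/(dN)$. The expected total is at most $(K\log N+2K+2)/d\le2B$.

It remains to bound the cost of the lag. If $D\le n/2$, the learning curve property gives $\lambda_{n-D}-\lambda_n\le4cD/(r+n)^2$. For any $D$, the difference $\lambda_{(n-D)_+}-\lambda_n$ is at most $cn/(r+1)^2\le cn^3/(r+n)^2$. Also $\Pr(D>n/2)\le e^{-n/(3d)}\le n^{-3}$. Therefore
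$$E\lambda_{(n-D)_+}-\lambda_n\le\frac{5cd}{(r+n)^2}.$$
Over $T\le2(r+n)^2B/d$ items, this adds up to at most $10cB$. Applying Lemma 2 conditionally on the start of the phase gives regret at most $10cB+4B+2B$. ■

**Proof of Lemma 5:** Consider a late report by $j\in G\cup G'$. Use primes for the step size and innovation of $G'$. The report changes $\Delta$ by
$$\zeta=\gamma\iota\,\mathbf 1_{j\in G}-\gamma'\iota'\,\mathbf 1_{j\in G'} .$$
By the definition of $\omega$, the potential $\omega\|\Delta\|^2$ increases by exactly
$$\big(d\gamma^2\|\Delta\|^2+2\omega\gamma\langle\Delta,\iota\rangle\big)\mathbf 1_{j\in G}+\big(d\gamma'^2\|\Delta\|^2+2\omega\gamma'\langle-\Delta,\iota'\rangle\big)\mathbf 1_{j\in G'}+\omega\|\zeta\|^2 .$$
Sum this over the phase, and let $W$ be the sum of $\|\zeta\|^2$ over late reports. On each item the potential starts nonnegative and ends at most $3\|\mu_k^G-\mu_k^{G'}\|^2$. Hence
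$$W\le3\sum_k\|\mu^G_k-\mu^{G'}_k\|^2+U(G,G')+U(G',G).$$
The sum is at most $2\,\mathrm{fit}(G)+2\,\mathrm{fit}(G')$. By definition, $U(G,G')\le\mathrm{def}(G)+\mathrm{pen}(G')$, and likewise with the sets exchanged. So
$$W\le6\big(\mathrm{score}(G)+\mathrm{score}(G')\big).\tag{1}$$

We now bound $W$ from below. By admissibility, on at least half the items both $S_k(G,G')$ and $S_k(G',G)$ are at least $\kappa\sigma^2/2$. Fix such an item. At the first moment when both sets have made at least $d$ reports, one of them has made exactly $d$. Say it is $G$. Then all but at most $d$ of the reports of $G\setminus G'$ are late, and each late one has $\|\zeta\|\ge\|\iota\|/(r+n)$. Since $\|\iota\|\le1$, the item contributes at least
$$\frac{\kappa\sigma^2/2-d}{(r+n)^2}\ge\frac{\kappa\sigma^2}{4(r+n)^2}.$$
Thus $W\ge T\kappa\sigma^2/(8(r+n)^2)\ge B\kappa\sigma^2/(8d)$. Combining this with (1) proves the lemma. ■

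**Proof of Lemma 6:** We show that $\mathcal H$ is usually admissible and has a small expected score.

*Admissibility.* Fix $G'$ with $\kappa=|\mathcal H\setminus G'|\ge24d/\sigma^2$, and fix an item $k$. Condition on the earlier items and on a value of $\theta_k$ with variance at least $\sigma^2$. Each of the $\kappa$ terms $Y$ of $S_k(\mathcal H,G')$ lies in $[0,1]$ and has mean at least $\sigma^2$ given the preceding reports. So $e^{-Y}$ has conditional mean at most $\exp(-(1-1/e)\sigma^2)$. By Markov's inequality,
$$\Pr\big(S_k(\mathcal H,G')<\kappa\sigma^2/2\big)\le e^{-\kappa\sigma^2/8}<0.05 .$$
By the noise property, each item therefore fails the test with probability at most $0.15$ given the earlier items. By the Azuma–Hoeffding inequality, more than a quarter of the items fail with probability at most $e^{-T/50}$. We have $T\ge n^2B/d\ge100n\log N$, and there are at most $N^n$ sets $G'$. Hence $\mathcal H$ is inadmissible with probability at most $N^{-n}\le1/n$.

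*Score.* The expected quadratic regret of the forecasts $\hat\mu_k$ is $\frac12E\,\mathrm{fit}(\mathcal H)$. Lemma 4 with $c=1/2$ gives $E\,\mathrm{fit}(\mathcal H)\le22B$ and $E\,\mathrm{pen}(\mathcal H)\le20B$.

Next, fix $G'$ and consider a late honest report. Given the history and the reporter's identity, $\omega$, $\gamma$ and $\Delta$ are determined. By freshness, $\langle\Delta,\iota\rangle$ has mean zero. It lies in an interval of length $\|\Delta\|$. Hoeffding's lemma and $\omega\le3$ give
$$E\exp\Big(-\frac d5\cdot2\omega\gamma\langle\Delta,\iota\rangle\Big)\le\exp\Big(\frac9{50}d^2\gamma^2\|\Delta\|^2\Big)\le\exp\Big(\frac d5\cdot d\gamma^2\|\Delta\|^2\Big).$$
Multiplying over reports, $E\exp(dU(\mathcal H,G')/5)\le1$ conditionally on the start of the phase. By Markov's inequality, for $y>0$,
$$\Pr\big(\mathrm{def}(\mathcal H)>y\big)\le\sum_{G'}w(G')e^{-dy/5}=e^{-dy/5}.$$
So $E\,\mathrm{def}(\mathcal H)\le5/d\le B$, and $E\,\mathrm{score}(\mathcal H)\le43B$.

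*Conclusion.* When $\mathcal H$ is admissible, $\mathrm{score}(\hat H')\le\mathrm{score}(\mathcal H)$. Lemma 5 then gives
$$|\mathcal H\setminus\hat H'|\le\frac{24d}{\sigma^2}+\frac{96d}{\sigma^2B}\,\mathrm{score}(\mathcal H).$$
Otherwise $|\mathcal H\setminus\hat H'|\le n$. The expectation is at most $(24+96\cdot43)d/\sigma^2+1\le5000d/\sigma^2$. ■

**Proof of Theorem 7:** If $n<1500$, Lemma 1 gives regret at most $1500\log N$. Otherwise, Lemma 6 shows by induction that $E|\mathcal H\setminus\hat H|\le K$ in every phase.

The first phase has $B\le200\log n\log N$. Every later phase has $B=10^4\sigma^{-2}\log N$, and there are at most $\log_2n$ phases. By Lemma 4, their total regret is $O((1+c)\sigma^{-2}\log n\log N)$. Expected regret is nonnegative on each item, so this bound also holds if the horizon ends inside a phase.

The last estimate satisfies $E|\mathcal H\setminus\hat H|\le10^4/\sigma^2$. By Lemma 1, the regret on all remaining items is at most $E\log(1/w(\mathcal H))\le3\cdot10^4\sigma^{-2}\log N+1$. ■

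### A.3 Proofs for Section 5

**Proof of Theorem 8:** Consider a step of the schedule, just after the attacker's insertions. Let $\bar e$ be the conditional expectation of
$$\frac1n\sum_{j\in\mathcal H}\big[\ell(q^j,x)-\ell(f^{\mathcal H},x)\big]$$
for a fresh sample $x$. With probability $L/(L+1)$, this sample becomes the report of a uniformly random honest agent. With probability $1/(L+1)$, it becomes the outcome. The choice is independent of the sample and of the past. Each item has $L+1$ steps on average, so we may sum over steps. Both sides of the following identity then equal $\frac L{L+1}E\sum\bar e$:
$$E\!\!\sum_{\text{honest }(j,x)}\!\!\big[\ell(q^j,x)-\ell(f^{\mathcal H},x)\big]=L\cdot E\sum_k\frac1n\sum_{j\in\mathcal H}\big[\ell(q^j,X_k)-\ell(f_k^{\mathcal H},X_k)\big].\tag{2}$$

By Lemma 1 for the vouching module, the left side is at most $\log\binom Nn$. By Lemma 1 for the second stage, with $\rho$ uniform on $\mathcal H$,
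$$\sum_k\ell(Q_k,X_k)\le\log\frac Nn+\sum_k\frac1n\sum_{j\in\mathcal H}\ell(q^j,X_k).$$
Combining the two gives the bound. For quadratic loss, the argument uses no property of $f$ or of the item distributions. It is unchanged if the attacker knows those distributions. ■

### A.4 Proofs for Section 6

For the memoryless schedule we use the following observation. Let $A\supseteq\mathcal H$ be a set of identities. By inserting a geometric number of reports at each step, the attacker can make successive events independent, with relative probability 1 for closing and $L/n$ for a report by each member of $A$. We call this *uniform timing on $A$*. The resulting sequence of identities is independent of $\mathcal H\subseteq A$.

**Lemma 12** *Let $\mathcal H$ be uniform on a family of $F$ sets. Consider an attack, possibly front-running, under which items are i.i.d. given $\mathcal H$. Suppose the law of an item's reports does not depend on $\mathcal H$, but different values of $\mathcal H$ give different joint laws of reports and outcome. Then every algorithm has $\mathrm{Reg}\ge\log F$.*

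**Proof:** Given $\mathcal H$ and everything observed before it, $X_k$ has density $f_k^{\mathcal H}$. So the average regret on item $k$ is at least the mutual information between $\mathcal H$ and $X_k$ given those observations. The reports on an item are independent of $\mathcal H$ and the earlier items. By the chain rule, these terms therefore add up to the mutual information between $\mathcal H$ and the first $M$ items. The $F$ item laws are distinct, so this tends to $\log F$. ■

**Proof of Theorem 9:** For the first bound, take $\lfloor N/n\rfloor$ disjoint groups of size $n$, and let $\mathcal H$ be a uniformly random group. On each item, every other group draws its own parameter from the prior and reports samples from it. Identities report in numerical order, or with uniform timing on the union of the groups. The law of the reports does not depend on $\mathcal H$. The outcome is dependent on the honest group's data and independent of the other groups' data. So Lemma 12 applies.

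For the second bound, let $\mathcal H$ be a uniform $n$-set and use uniform timing on $[N]$. We define the attack recursively from the current posterior $\pi$ of $\mathcal H$ given the history. Let $q^j$ be the average of $f^G$ under $\pi$ conditioned on $j\in G$. Let $Q$ be the unconditioned average. A dishonest identity $j$ draws its datapoint from $q^j$.

Under this attack, a report $(j,x)$ multiplies $\pi(G)$ by $f^G(x)/q^j(x)$ if $j\in G$, and leaves it unchanged otherwise. An outcome multiplies $\pi(G)$ by $f_k^G(X_k)/Q(X_k)$. After $M$ items,
$$\log\binom Nn+E\log\pi(\mathcal H)=E\!\!\sum_{\text{honest }(j,x)}\!\!\log\frac{f^{\mathcal H}(x)}{q^j(x)}+R,\qquad R=E\sum_k\log\frac{f^{\mathcal H}_k(X_k)}{Q(X_k)} .\tag{3}$$
The forecast $Q$ is Bayes optimal, so every algorithm has average regret at least $R$.

Given the history at closing and the event $j\in\mathcal H$, the outcome has density $q^j$. Hence, conditionally on that history,
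$$E\Big[\mathbf 1_{j\in\mathcal H}\log\frac{q^j(X_k)}{Q(X_k)}\Big]=\pi(j\in\mathcal H)\,\mathrm{KL}(q^j\|Q)\ge0 .$$
Identity (2) holds for any predictions $q^j$ determined by the history. Together with the last inequality, it bounds the sum over honest reports in (3) by $LR$. Thus
$$(L+1)R\ge\log\binom Nn+E\log\pi(\mathcal H).$$

It remains to show that $E\log\pi(\mathcal H)\to0$. The model is informative, so there are bounded functions $g_1,g_2$ with $Eg_2(X)=0$ and $Eg_1(x)g_2(X)\ne0$ for an honest datapoint $x$. For each $j$, almost surely infinitely many items consist of a single report $(j,x)$. Average $g_1(x)g_2(X_k)$ over these items. If $j$ is honest, the average has a nonzero limit. Otherwise its terms are bounded martingale differences, and it tends to zero. So the infinite history determines $\mathcal H$, and the expected posterior entropy $-E\log\pi(\mathcal H)$ tends to zero. ■

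**Proof of Theorem 10:** Take $n$ disjoint groups of size $\lfloor N/n\rfloor$, and let $\mathcal H$ contain one uniformly random member of each. The honest reports on an item come from a sequence of groups $g_1,\dots,g_s$. Under full participation we take this sequence to be $1,\dots,n$. Under either schedule it is independent of $\mathcal H$.

The joint law of $s$ honest datapoints has full support on a finite set. Consider the channel that replaces each coordinate independently, with probability $\epsilon$, by a uniform symbol. Its transition matrix tends to the identity as $\epsilon\to0$. So for some $\epsilon>0$, depending on $s$, the honest law is the image under this channel of a probability distribution $\nu$.

Draw $y\sim\nu$. For $l=1,\dots,s$, let the members of group $g_l$ report, in numerical order, independent noisy copies of $y_l$. This law does not depend on $\mathcal H$, and for every $\mathcal H$ it gives the honest datapoints their correct distribution. A front-running attacker realizes it by sampling its own reports conditionally on the honest ones.

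Finally, suppose two candidates for $\mathcal H$ differ in group $g$. Consider the group sequence $1,\dots,n$, which has positive probability. Every array of datapoints then has positive probability. The function $f(x_1,\dots,x_n)$ is symmetric, and it is not constant because the model is informative. It therefore depends on coordinate $g$. So there is an array on which the two candidates give the outcome different laws. Lemma 12 applies with $F=\lfloor N/n\rfloor^n$. ■

**Proof of Theorem 11:** Suppose such an algorithm exists. Put $\delta=\varepsilon/10$ and $s=\lceil V^{1/2-\delta}\rceil$. Given a graph on $2V$ vertices, take the $V\times V$ adjacency matrix between its two halves. Without a clique, its entries are fair bits. With a clique, it also has an all-ones block $R_1\times R_2$, and with probability $1-o(1)$ both sizes $s_1,s_2$ are at least $s/3$.

We describe the reduction in real arithmetic. Only signs are passed to the learner, so polynomially many bits of precision suffice.

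*Step 1: Gaussian entries.* Let $\Phi$ be the standard normal distribution function and $\eta=1/(4\log V)$. Let $p_1$ be the density of $N(\eta,1)$ conditioned on $[-\log V,\log V]$. For large $V$ we have $p_1\le2\Phi'$, so $p_0=2\Phi'-p_1$ is also a density. Both can be sampled by rejection. Replace each bit $i$ of the matrix by a sample from $p_i$.

A fair bit becomes exactly $N(0,1)$. With a clique, the matrix is within total variation $o(1)$ of $\eta\mathbf 1_{R_1}\mathbf 1_{R_2}^{\top}$ plus standard Gaussian noise.

*Step 2: Independent items.* Multiply on the right by a uniformly random orthogonal matrix, and keep $M=\lfloor V/\log V\rfloor$ columns. The noise remains standard Gaussian and is independent of the rotation. The vector $\mathbf 1_{R_2}$ becomes uniform on the sphere of radius $\sqrt{s_2}$. By [Diaconis and Freedman, 1987], its first $M$ coordinates are within total variation $2(M+3)/(V-M-3)=o(1)$ of independent $N(0,s_2/V)$ variables.

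*Step 3: Binary data.* Let $u=\lceil\log^2V\rceil$. For each entry $y$, draw standard normals $g_1,\dots,g_u$ with average $\bar g$, and record the signs of $y/\sqrt u+g_l-\bar g$. If $y\sim N(t,1)$, these $u$ values are independent $N(t/\sqrt u,1)$ variables.

Up to the errors above, rows outside $R_1$ now supply fair bits. In column $k$, rows in $R_1$ supply independent $\mathrm{Bernoulli}(\Phi(\xi_k))$ bits, where the $\xi_k$ are independent $N(0,\tau^2)$ and $\tau^2=\eta^2s_2/(uV)$.

Choose an integer $a$ with $|4(a-1)/\pi+1-\tau^{-2}|\le1$. If $\theta\sim\mathrm{Beta}(a,a)$, then $\Phi^{-1}(\theta)$ has density proportional to
$$(4\Phi(\xi)\Phi(-\xi))^{a-1}e^{-\xi^2/2}=\exp\Big(-\frac{\xi^2}{2\tau^2}+\psi(\xi)\Big),$$
where the equation defines $\psi$. We need two bounds on $\psi$.

- We have $\log(4\Phi(\xi)\Phi(-\xi))=-2\xi^2/\pi+O(\xi^4)$ uniformly in $\xi$. So $|\psi|=O(\xi^2+a\xi^4)$.
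- Comparing the Gaussian measures of a square and its inscribed disc gives $4\Phi(\xi)\Phi(-\xi)\le e^{-\xi^2/2}$. So $\psi\le\xi^2/(8\tau^2)$ for large $V$.

With expectations under $N(0,\tau^2)$, the KL divergence of that law from the law of $\Phi^{-1}(\theta)$ is
$$\log Ee^\psi-E\psi\le\tfrac12E\big[\psi^2e^{\max(\psi,0)}\big]=O(\tau^4).$$
Since $M\tau^4\le s^2/V\to0$, we may replace the biases $\Phi(\xi_k)$ by independent $\mathrm{Beta}(a,a)$ variables at total variation cost $o(1)$.

*Step 4: The test.* Try all of the at most $V^3$ guesses for $s_1$, $s_2$ and one row of $R_1$. For each guess, run the learner with $N=V-1$, $n=s_1-1$ and the corresponding $a$. The first bit of the guessed row in column $k$ is $X_k$, and the other rows are the identities. They report in numerical order, or with uniform timing, using a new bit for each report. Abandon the guess if an identity needs more than $u$ bits on some item, which has probability at most $V^22^{-u}=o(1)$. Declare a clique if, for some guess,
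$$\Lambda=\prod_k2Q_k(X_k)\ge V^4 .$$

Without a clique, each $X_k$ is a fresh fair bit, so $E\Lambda\le1$. The test then errs with probability at most $1/V$.

With a clique and a correct guess, the run is within total variation $o(1)$ of a valid instance in which the attacker submits fair bits. For large $V$, this instance has $n\le a\le N\le n^3$. On it, put $\Lambda^*=\prod_k2f_k^{\mathcal H}(X_k)$ and $Z=\log(\Lambda^*/\Lambda)$. By assumption $EZ\le n^{1-\varepsilon}$. Also $Ee^{-Z}\le1$, so the negative part of $Z$ has mean at most 1. Markov's inequality gives $Z\le n^{1-\varepsilon/2}$ with probability $1-o(1)$.

It remains to bound $\Lambda^*$ from below. After $i$ honest reports, the posterior mean $\mu$ satisfies
$$E(\mu-\tfrac12)^2=\frac{i}{4(2a+1)(2a+i)}.$$
Under either schedule, $i\ge n$ with probability at least $1/e$. Since $\sqrt{\mu/2}+\sqrt{(1-\mu)/2}\le1-\frac12(\mu-\frac12)^2$, and items are independent,
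$$E(\Lambda^*)^{-1/2}\le\exp\big(-\Omega(Mn/a^2)\big).$$
Hence, with probability $1-o(1)$,
$$\log\Lambda^*=\Omega(Mn/a^2)\ge\frac{n\,V^{-2\delta}}{(\log V)^{O(1)}} .$$
Since $2\delta<(\frac12-\delta)\varepsilon/2$, this exceeds $n^{1-\varepsilon/2}+4\log V$ for large $V$. The test therefore detects the clique with probability $1-o(1)$, contradicting the conjecture. ■

## B Notation

| Symbol | Meaning |
|---|---|
| $N$, $n$, $\mathcal H$ | number of identities, number of honest agents, honest set |
| $M$, $X_k$, $Q_k$ | number of items, outcome, learner's forecast |
| $L$ | mean number of honest reports under the memoryless schedule |
| $f^G$, $\mu^G$ | Bayes forecast and posterior mean from the reports of $G$ |
| $\lambda_i$ | expected loss of the Bayes forecast from $i$ datapoints |
| $q^j$ | prediction of the vouching module for identity $j$ |
| $w$, $v$ | priors of the vouching and anchoring modules |
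| $r$, $\sigma^2$, $c$ | prior strength, noise level, learning curve constant |
| $\hat H$, $K$ | estimate of $\mathcal H$ and bound on its expected error |
| $d$, $T$, $B$ | lag, length and regret scale of a phase |
| $\gamma$, $\iota$ | step size and innovation of a report |
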